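\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\1}{\mathrm{i}\mkern1mu}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\def\p{\partial}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}

\title{Universal collective dynamics of active rotators\\ with generic unimodal frequency distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

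\begin{document}
\maketitle

\begin{abstract}
We consider the mean field limit of globally coupled active rotators or, equivalently, of the periodically forced Kuramoto model. For Lorentzian frequencies the long time dynamics of the order parameter is planar. We prove that this is exceptional among smooth even unimodal densities, in the sense of Baire category for $L^1$ convergence of all derivatives. For a generic density, every $C^1$ map with a trapping region, in any dimension, is the return map on an attractor, up to an arbitrarily small memory term, for an open set of values of the three control parameters. In particular, every hyperbolic attractor occurs. The same attractors are created by arbitrarily small unimodal perturbations of the Lorentzian, at suitable parameters near the saddle-node on an invariant circle bifurcation. The parameter windows may be very narrow, and nothing is claimed for a prescribed density such as the Gaussian.
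\end{abstract}

{Large populations of phase oscillators are usually analyzed under the assumption that their frequencies are Lorentzian, because the order parameter then obeys two ordinary differential equations. One hopes that other bell-shaped distributions give the same list of collective regimes. For active rotators the Lorentzian list consists of steady states and periodic rhythms, and one way in which a rhythm disappears is a homoclinic bifurcation. Near this bifurcation the population emits well separated pulses. Each pulse sets the drifting oscillators ringing. For Lorentzian frequencies the ringing cancels out too quickly to matter. After a slight change of the distribution, a faint signal survives and determines the timing of later pulses. We show that this signal can make the intervals between pulses follow any prescribed dynamics, and that a single generic bell-shaped distribution exhibits all such dynamics as the control parameters vary.}

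\section{Introduction}\label{sec.intro}

The active rotator model \cite{ShiKur86} is the system
\begin{equation}\label{KM}
\dot\theta_i=\Omega+\omega_i-b\cos\theta_i+Kn^{-1}\sum_{j=1}^n\sin(\theta_j-\theta_i),\qquad i=1,\dots,n.
\end{equation}
Here $K,\Omega,b>0$ are control parameters and the $\omega_i$ are sampled from an even unimodal density $g$. The same equations describe the periodically forced Kuramoto model in the frame of the drive \cite{Sak88}. As $n\to\infty$, the dynamics on bounded time intervals is given by the Vlasov equation (cf.~\cite{Lan05})
\begin{equation}\label{MF}
\p_tf+\p_\theta\left\{\left(\Omega+\omega+\im(He^{-\1\theta})\right)f\right\}=0,\quad
H=Kh-\1b,\quad h=\int_{\T\times\R}e^{\1\theta}f\,d\theta d\omega .
\end{equation}
The initial datum is a probability density with $\omega$-marginal $g$, and $h(t)$ is the order parameter.

For Lorentzian $g$, the Ott-Antonsen reduction \cite{OttAnt08} yields a planar system for $h$, whose bifurcation diagram was worked out by Childs and Strogatz \cite{ChiStr08}. Medvedev, Mizuhara, and Phillips \cite{MMP22} studied this system for $b=1$, $\Omega$ close to $1$, weak coupling, and a narrow distribution, so that the oscillators are near a saddle-node on an invariant circle bifurcation. They explained the collective rhythms by a degenerate equilibrium and a global bifurcation. Both papers raise the question whether the Lorentzian is representative. On the basis of simulations with Gaussian frequencies, both expect that it is (see \cite[\S4.4]{ChiStr08} and \cite[\S1]{MMP22}).

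We show that, as far as the list of attractors is concerned, it is not. Let $\G$ be the set of smooth even probability densities which are nonincreasing on $[0,\infty)$ and for which all the norms
$$
\|g\|_k=\sum_{j\le k}\|g^{(j)}\|_{L^1(\R)},\qquad k\ge0,
$$
are finite. These norms make $\G$ a complete metrizable space. It contains the Lorentzian and the Gaussian densities.

Because of phase mixing, we describe attractors through the order parameter. We equip $C(\R,\C)$ with locally uniform convergence and with the flow of time shifts. Future behavior is compared by $\dist(h,\tilde h)=\sum_{k\ge1}2^{-k}\max_{[0,k]}|h-\tilde h|$.

\begin{df}\label{df.attr}
A nonempty compact shift invariant set $\A\subset C(\R,\C)$ is an \emph{attractor} of \eqref{MF} if the following holds. For every $h^*\in\A$ and $\epsilon>0$ there is a nonempty $L^1$-open set of initial densities with marginal $g$ whose order parameters satisfy
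$$
\dist(h,h^*)<\epsilon,\qquad \sup_{t\ge0}\dist(h(t+\cdot),\A)<\epsilon,\qquad \lim_{t\to\infty}\dist(h(t+\cdot),\A)=0 .
$$
\end{df}

A \emph{test pair} $(F,B)$ consists of a map $F\in C^1(\R^d,\R^d)$, $d\ge1$, and a finite union $B$ of closed cubes with rational vertices such that $F(B)\subset\operatorname{int}B$. A \emph{memory term} on a compact subset $B$ of a Euclidean space is a scalar or vector function $E$ on $B^\N$ which is continuous in the product topology and Lipschitz in the supremum norm. We set $\|E\|=\sup|E|+\operatorname{Lip}E$.

\begin{df}\label{df.real}
Equation \eqref{MF} \emph{realizes $(F,B)$ with accuracy $\eta$} if it has an attractor with a global cross section whose return map is topologically conjugate to the shift on
\begin{equation}\label{SFE}
\mathcal S(F,E)=\left\{y\in B^\Z:\ y_{m+1}=F(y_m)+E(y_m,y_{m-1},\dots)\ \text{ for all }m\right\},
\end{equation}
for some memory term with $\|E\|\le\eta$.
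\end{df}

In our construction $h$ is a train of pulses. Up to a small error, the coordinates of $y_m$ are affine functions of $d$ consecutive intervals between pulses.

\begin{thm}\label{thm.generic}
For every test pair $(F,B)$ and every $\eta>0$ there is an open and dense set of densities $g\in\G$ for which \eqref{MF} realizes $(F,B)$ with accuracy $\eta$ on a nonempty open set of parameters $(K,\Omega,b)$. For $g$ in a residual subset of $\G$, this holds for all test pairs and all $\eta>0$, with the set of parameters depending on $g,F,B,\eta$.
\end{thm}

By a hyperbolic attractor we mean a hyperbolic set $\Lambda=\bigcap_{m\ge0}F^m(B_0)$, where $B_0\subset\R^d$ is compact, $F$ is a $C^1$ embedding of a neighborhood of $B_0$ into $\R^d$, and $F(B_0)\subset\operatorname{int}B_0$.

\begin{cor}\label{cor.hyp}
Let $g$ belong to the residual set of Theorem~\ref{thm.generic}. For every hyperbolic attractor $\Lambda$ there is a nonempty open set of parameters for which \eqref{MF} has an attractor with return map conjugate to $F|_\Lambda$. For each fixed $\Lambda$, this holds for an open and dense set of $g\in\G$.
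\end{cor}

Thus one generic density produces any number of coexisting stable rhythms, the Smale-Williams solenoid, and products of any number of solenoids. The densities which have no chaotic attractor for any parameter values, the Lorentzian among them, form a nowhere dense set.

The parameters found in the proof of Theorem~\ref{thm.generic} lie near the onset of synchronization, with small $\Omega$ and $b$. The next theorem covers the regime of \cite{MMP22}.

\begin{thm}\label{thm.lorentz}
Let $b=1$. There are positive $(K,\Omega,\delta)$ arbitrarily close to $(0,1,0)$ with the following property. For every test pair $(F,B)$ and every $\eta>0$, each neighborhood in $\G$ of the Lorentzian of width $\delta$ contains a nonempty open set of densities for which \eqref{MF}, with these values of $K$ and $\Omega$, realizes $(F,B)$ with accuracy $\eta$.
\end{thm}

Some differences between the Lorentzian and other distributions are known. Lafuerza, Colet, and Toral \cite{LCT10} found that the Lorentzian misses the collective firing induced by diversity in excitable populations. Pietras and Montbri\'o \cite{PieMon24} found the same for neurons with gap junctions. The regimes involved are still stationary or periodic, as are those in the diagram for uniform frequencies obtained by Klinshov and Franovi\'c \cite{KliFra19}. Collective chaos has been observed numerically for a bimodal distribution with modulated coupling \cite{SoBar11}, for two populations with phase lags \cite{BPM18}, and for multimodal distributions \cite{SmiGot19}. We know of no earlier proof of chaos for \eqref{MF} with an even unimodal density.

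The proof draws on several known ideas. Shilnikov \cite{Shi65} discovered that weakly damped oscillations near a homoclinic loop produce chaos. Recurrences for the timing of pulses appear in \cite{EMS90}. Generic universal dynamics was established for classes of diffeomorphisms in \cite{BonDia02,Tur15}, where arbitrary local perturbations are allowed. Here we may only perturb one monotone function of one variable. We use small groups of drifting oscillators as filters with fading memory whose output is fed back, in the spirit of \cite{BoyChu85,MJS07}. The M\"obius structure of the characteristics \cite{MMS09}, the loss of memory of the initial data \cite{OttAnt09,DieFer18}, and the approximation by mixtures of Lorentzians (see, e.g., \cite{GTSK26}) are also known. We prove the versions that we need.

Section~\ref{sec.mf} expresses the order parameter as a functional of the past field. In Section~\ref{sec.qual} we find homoclinic loops for a dense set of densities and study the drifting oscillators along them. Section~\ref{sec.loop} computes the return map near a perturbed loop and shows how to prescribe it. Section~\ref{sec.coll} transfers the result to \eqref{MF} and completes the proofs. Section~\ref{sec.disc} discusses the scope of the results.

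\section{The mean field limit}\label{sec.mf}

In the variable $z=e^{\1\theta}$, the characteristics of \eqref{MF} solve
\begin{equation}\label{ric}
\dot z=\1sz+\tfrac12\left(H-\bar Hz^2\right),\qquad s=\Omega+\zeta,
\end{equation}
with $\zeta=\omega$. We consider \eqref{ric} in the closure of the unit disk $\D$, for complex $\zeta$ with $\gamma=\im\zeta\ge0$ and for any measurable field with $|H|\le M$. Let $\Pi^\zeta_{t_0,t}$ be its flow map, and let $\varrho=1-|z|^2$. Then
\begin{equation}\label{inward}
\dot\varrho=2\gamma|z|^2-\varrho\re(\bar Hz)\ge2\gamma-(2\gamma+M)\varrho .
\end{equation}
A variation $\delta z$ satisfies $\dot{\delta z}=(\1s-\bar Hz)\delta z+\frac12(\delta H-\overline{\delta H}z^2)$. Hence, in $\D$,
\begin{equation}\label{contract}
\frac{d}{dt}\frac{|\delta z|}{\varrho}\le-\gamma\frac{|\delta z|}{\varrho}+\frac{|\delta H|}{\varrho}.
\end{equation}

\begin{lem}\label{lem.Z}
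For $\gamma>0$, \eqref{ric} has a unique solution $Z_\zeta[H]$ which lies in $\overline\D$ for all $t\in\R$. As $t-t_0\to\infty$, $\Pi^\zeta_{t_0,t}(z)-Z_\zeta[H](t)\to0$ uniformly in $z\in\overline\D$, $H$, and $\re s$. Moreover, $1-|Z_\zeta|^2\ge2\gamma/(2\gamma+M)$, and
\begin{equation}\label{Zlip}
\left|Z_\zeta[H]-Z_\zeta[\tilde H]\right|(t)\le\Big(1+\frac M{2\gamma}\Big)\int_{-\infty}^te^{-\gamma(t-t')}|H-\tilde H|(t')\,dt' .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{inward}, $\overline\D$ is forward invariant and is mapped in unit time into a smaller disk depending only on $\gamma$ and $M$. By \eqref{contract}, hyperbolic distances then decay at rate $\gamma$. This proves the first two claims. A solution with $z(t_0)=0$ satisfies $\varrho\ge2\gamma/(2\gamma+M)$ for $t\ge t_0$. Integrate \eqref{contract} for such solutions along the segment from $H$ to $\tilde H$, and let $t_0\to-\infty$.
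\end{proof}

Let $P_\zeta(\omega)=\pi^{-1}\im\zeta/|\omega-\zeta|^2$ be the Lorentzian with pole $\zeta$. For $\|\varphi\|_4<\infty$ define
$$
\Phi_\varphi[H](t)=\frac16\int_0^\infty\gamma^3e^{-\gamma}\int_\R\left[(1+\1\p_\omega)^4\varphi\right](\omega)\,Z_{\omega+\1\gamma}[H](t)\,d\omega\,d\gamma .
$$

\begin{lem}\label{lem.Phi}
If $f\in L^1(\T\times\R)$ has marginal $\varphi$, then
\begin{equation}\label{forget}
\int_{\T\times\R}\Pi^\omega_{t_0,t}(e^{\1\theta})f\,d\theta d\omega-\Phi_\varphi[H](t)\to0\qquad\text{as }t-t_0\to\infty,
\end{equation}
uniformly in $H$. The functions $\Phi_\varphi[H]$ are bounded by $\|\varphi\|_0$ and are equicontinuous for fixed $\varphi$. Furthermore, $\Phi_{P_\zeta}=Z_\zeta$, and
\begin{equation}\label{Philip}
\left|\Phi_\varphi[H]-\Phi_\varphi[\tilde H]\right|(t)\le C_M\|\varphi\|_4\int_{-\infty}^t\frac{|H-\tilde H|(t')}{(1+t-t')^3}\,dt' .
\end{equation}
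\end{lem}

\begin{proof}
The function $N(\zeta)=\Pi^\zeta_{t_0,t}(e^{\1\theta})$ is holomorphic in the upper half-plane, bounded by $1$, and continuous up to $\R$. Let $n(\gamma)=\int\varphi(\omega)N(\omega+\1\gamma)\,d\omega$. Taylor's formula for $e^{-\gamma}n(\gamma)$ gives
$$
n(0)=\frac16\int_0^\infty\gamma^3e^{-\gamma}(1-\p_\gamma)^4n(\gamma)\,d\gamma .
$$
Since $\p_\gamma N=\1\p_\omega N$, integration by parts shows that $\int\varphi N\,d\omega$ is given by the formula for $\Phi_\varphi$ with $N$ in place of $Z$. By Lemma~\ref{lem.Z} and dominated convergence, $\int\varphi N\,d\omega-\Phi_\varphi[H](t)\to0$ uniformly in $H$.

This gives the bound by $\|\varphi\|_0$. It gives $\Phi_{P_\zeta}=Z_\zeta$ by Poisson's formula, and equicontinuity because $|\dot z|\le|s|+M$ and $\varphi\in L^1$. Applied for each $\theta$, it gives \eqref{forget} for smooth compactly supported $f$, and the general case follows by approximation in $L^1$. Finally, \eqref{Philip} follows by integrating \eqref{Zlip}.
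\end{proof}

The long time behavior of the order parameter is therefore governed by the equation
\begin{equation}\label{entire}
h=\Phi_g[Kh-\1b]\qquad\text{on }\R .
\end{equation}
A \emph{mixture} is an even function $g=\sum_{j=1}^Nc_jP_{\zeta_j}$ with real weights of sum $1$. For a mixture, the functions $x_j=Z_{\zeta_j}[H]$ solve the Ott-Antonsen system. We write it with an additional input $I(t)\in\C$:
\begin{equation}\label{OA}
\dot x_j=\1(\Omega+\zeta_j)x_j+\tfrac12\left(H-\bar Hx_j^2\right),\qquad H=K\Big(\sum_jc_jx_j+I\Big)-\1b .
\end{equation}
As a real system on $\R^{2N}$, this is $\dot x=X(x)+Y(x)I$, where $(Y(x)I)_j=\frac K2(I-\bar Ix_j^2)$.

Call a mixture \emph{strict} if $g'(\omega)\le-c\,\omega(1+\omega^2)^{-2}$ for $\omega\ge0$ and some $c>0$. Strict mixtures belong to $\G$. The inequality survives, with a smaller $c$, the addition of an even decaying function $\varphi$ with small $|\varphi|_*=\sup(1+\omega^2)^2|\varphi''|$. To see this, integrate $\varphi''$ from $0$ or from $\infty$.

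\begin{lem}\label{lem.dense}
Strict mixtures with positive weights are dense in $\G$.
\end{lem}

\begin{proof}
After multiplying by an even unimodal cutoff and normalizing, we may assume that $g$ has compact support. Then $g$ is a positive superposition of indicators of intervals $[-a,a]$, and
$$
\left(\mathbf 1_{[-a,a]}*P_{\1\gamma}\right)'(\omega)=-\frac{4a\gamma\omega}{\pi\left((\omega+a)^2+\gamma^2\right)\left((\omega-a)^2+\gamma^2\right)} .
$$
So $g*P_{\1\gamma}$ satisfies the required inequality, and it tends to $g$ as $\gamma\to0$. Normalized symmetric Riemann sums for this convolution converge in $|\cdot|_*$ and in every $\|\cdot\|_k$.
\end{proof}

\section{Qualitative analysis of the reduced system}\label{sec.qual}

Let $x_0(t)\in\D^N$ be an orbit of $\dot x=X(x)$ homoclinic to an equilibrium $x_*$. Let $H_0(t)$ and $H_*$ be the corresponding fields. Suppose that
\begin{description}
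\item[(L1)] $H_*\ne0$, $DX(x_*)$ has a simple eigenvalue $\lambda>0$, and all its other eigenvalues have real parts less than $-\lambda_1$ for some $\lambda_1>\lambda$.
\end{description}
The adjoint equation $\dot\Psi=-DX(x_0)^{\mathsf T}\Psi$ then has a nonzero bounded solution, unique up to a factor. It annihilates the tangent spaces of the stable manifold and decays exponentially as $t\to\pm\infty$. Define $\psi(t)\in\C$ by $\langle\Psi,Y(x_0)I\rangle=\re(\psi I)$. We call the loop \emph{regular} if, in addition,
\begin{description}
\item[(L2)] $\psi(t)=\psi_0e^{\lambda't}+O(e^{(\lambda'+c)t})$ as $t\to-\infty$, for some $\psi_0\ne0$ and $\lambda',c>0$.
\end{description}

\subsection{The Bogdanov-Takens singularity}

We use the following part of the Bogdanov-Takens theorem (see \cite[\S8.4]{Kuz} and \cite[\S7.3]{GH}). Suppose that a sufficiently smooth two-parameter family of planar vector fields has an equilibrium at which, in affine coordinates,
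$$
\dot u=v+k_1u^2+\dots,\qquad\dot v=k_2u^2+k_3uv+\dots,\qquad k_2(2k_1+k_3)<0 .
$$
The dots stand for the other quadratic terms and for terms of higher order. Suppose also that the vector field, together with the trace and the determinant of its Jacobian, is a local diffeomorphism as a function of the two variables and the two parameters. Then at arbitrarily close parameter values there is a small homoclinic loop to a saddle with negative trace. These hypotheses persist, at a nearby point, under $C^3$-small perturbations of the family.

\begin{prop}\label{prop.loop}
(a) Every strict mixture with positive weights has a regular loop for some $K,\Omega,b>0$.

(b) For $b=1$, the Lorentzian $P_{\1\delta}$ has a regular loop for some positive $(K,\Omega,\delta)$ arbitrarily close to $(0,1,0)$.
\end{prop}

\begin{proof}
(a) Let $D(\mu)=\sum_jc_j/(\mu-\1\zeta_j)$. For $\Omega=b=0$, the linearization at $x=0$ is complex linear, and its eigenvalues with $\re\mu\ge0$ are the roots of $KD(\mu)=2$. The function $D$ is real on $\R$, and $\re D(\1\omega)=\pi g(\omega)$. By the maximum principle, $\re D(\mu)<\pi g(0)$ for $\re\mu\ge0$, $\mu\ne0$. Also,
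$$
D'(0)=\int_\R\frac{g(\omega)-g(0)}{\omega^2}\,d\omega<0,\qquad D''(0)=-\pi g''(0)>0 .
$$
Hence, at $K_c=2/(\pi g(0))$, the center subspace is the complex line $x_j=\1A/(2\zeta_j)$, $A\in\C$, and the rest of the spectrum is stable.

With $\ell_j=\1c_j/\zeta_j$ and $h=\sum_jc_jx_j$, \eqref{OA} gives
$$
\Big(\frac d{dt}-\1\Omega\Big)\sum_j\ell_jx_j=\Big(\frac K{K_c}-1\Big)h-\frac{\1b}{K_c}-\frac{\bar H}2\sum_j\ell_jx_j^2 .
$$
Take $A=O(\kappa)$, $K-K_c=O(\kappa^2)$, $\Omega=O(\kappa^2)$, and $b=O(\kappa^3)$. On the parameter dependent center manifold we obtain
$$
\frac{|D'(0)|}2\left(\dot A-\1\Omega A\right)=\frac{K-K_c}{K_c^2}A-\frac{D''(0)}{16}|A|^2A-\frac{\1b}{K_c}+O(\kappa^4).
$$
Set $K=K_c+\kappa^2$, rescale time, and multiply $A$ by a complex constant. Up to terms which are $O(\kappa)$ with any fixed number of derivatives, the equation becomes
$$
\dot A=(2+\1\sigma)A-|A|^2A-\beta(1+\1),
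$$
where $\sigma$ and $\beta$ are positive multiples of $\Omega$ and $b$. This is the averaged forced van der Pol equation (cf.~\cite{GH,ChiStr08}).

At $A=1$, $\sigma=\beta=1$, the coordinates $u=\im A$, $v=\re A+\im A-1$ give $(k_1,k_2,k_3)=(2,-2,4)$. The nearby equilibria form a regular surface with coordinates $(|A|^2,\sigma)$. On this surface the trace is $4-4|A|^2$ and the determinant is $(2-|A|^2)(2-3|A|^2)+\sigma^2$, and these two functions are again local coordinates. The theorem therefore applies for small $\kappa$. It yields a loop whose saddle has eigenvalues $\lambda$ and $-\lambda'$ with $0<\lambda<\lambda'=O(\kappa^2)$. The remaining eigenvalues have real parts below $-c_0$, with $c_0>0$ independent of $\kappa$. Since $H$ equals the unscaled $A$ to leading order, $H_*\ne0$. This proves (L1).

As $t\to-\infty$, either $\Psi=\Psi_0e^{\lambda't}+O(e^{(\lambda'+c)t})$ with a left eigenvector $\Psi_0$ for $-\lambda'$, or $\Psi=O(e^{c_0t})$. In the second case $\Psi$ annihilates the variations tangent to the center manifold, since their growth rates are $O(\kappa^2)$ and the pairing is constant in time. Then $\Psi$ solves the adjoint of the contracting normal equation and is unbounded as $t\to+\infty$. So the first case holds.

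If $\psi_0=0$, then $\Psi_0$ annihilates the range of $Y(x_*)$. It is then a left eigenvector, with eigenvalue $-\lambda'$, of the linearization of \eqref{OA} with $H$ frozen. This is impossible for small $\kappa$, because the eigenvalues of that linearization have real parts close to $-\im\zeta_j$. This proves (L2).

(b) Put $x=1+2\1\kappa A$, $K=4\kappa$, and $\Omega+\1\delta=1+2\kappa^2(\sigma+\1\beta)$. In the time $\kappa t$, \eqref{OA} becomes
$$
\dot A=A^2-4\1\im A+\sigma+\1\beta+O(\kappa).
$$
At $A=1+\1$, $\sigma=0$, $\beta=2$, the coordinates $u=\im A-1$, $v=2(\re A-\im A)$ give $(k_1,k_2,k_3)=(2,-4,0)$. The equilibria are parametrized by $A$. The trace $4\re A-4$ and the determinant $4|A|^2-8\re A$ are local coordinates near $1+\1$. For small $\kappa$ we obtain a loop in $\D$ with $H_*$ close to $-\1$, and it satisfies (L1). Condition (L2) holds because the system is planar and $Y(x_*)$ is invertible for $|x_*|<1$.
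\end{proof}

\subsection{Drifting oscillators along the loop}

Fix a regular loop, let $R=|H_*|$, and consider \eqref{ric} with $H=H_0(t)$. For $s$ near the real set $|s|>R$, put
$$
\nu(s)=s\sqrt{1-R^2/s^2},\qquad\mu=s+\nu,\qquad C_s(z)=\frac{\mu z-\1H_*}{\mu+\1\bar H_*z}.
$$
The coordinate $w=C_s(z)$ turns \eqref{ric} with $H=H_*$ into $\dot w=\1\nu w$. For real $s$, $C_s$ is an automorphism of $\D$, and $\nu'(s)=s/\nu>0$.

Let $s$ be real. Since $H_0-H_*$ is integrable, each $w\in\D$ determines a solution $z(t;s,w)$ such that $e^{-\1\nu t}C_s(z)\to w$ as $t\to-\infty$. Define
$$
S_s(w)=\lim_{t\to+\infty}e^{-\1\nu t}C_s\left(z(t;s,w)\right),\qquad m_s(w)=\int_\R\psi(t)\,z(t;s,w)\,dt .
$$
Then $S_s$ is an automorphism of $\D$, and $m_s$ is holomorphic in $\D$. The first describes the effect of a pulse on a group of drifting oscillators. The second describes the effect of the group on the splitting of the loop. We need both effects to be nontrivial.

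\begin{lem}\label{lem.scatter}
$S_s(0)\,m_s'(0)\ne0$ for an open and dense set of $s\in(R,\infty)$.
\end{lem}

\begin{proof}
We use the Jost solutions of the Zakharov-Shabat system (cf.~\cite{FT}). Equation \eqref{ric} is the equation for $z=U_1/U_2$, where
$$
\dot U=\mathsf L(t)U,\qquad\mathsf L=\frac12\begin{pmatrix}\1s&H_0\\ \bar H_0&-\1s\end{pmatrix}.
$$
Take $\mu\in\C\setminus\{0\}$ as the parameter, with $s=(\mu+R^2/\mu)/2$ and $\nu=(\mu-R^2/\mu)/2$. The substitution $\mu\mapsto R^2/\mu$ fixes $s$ and reverses $\nu$. The limit $\mathsf L_*$ of $\mathsf L$ has the eigenvector $a_0(\mu)=(\1H_*,\mu)$ with eigenvalue $-\1\nu/2$.

The usual Volterra equations give solutions $U^\pm=e^{-\1\nu t/2}(a_0+o(1))$ as $t\to\pm\infty$. The solution $U^+$ is holomorphic in $\mu$ for $\im\nu<\lambda_1$, and $U^-$ is holomorphic for $\im\nu>-\lambda$. The unstable manifold is one-dimensional and analytic, so near $t=-\infty$ the field is a power series $H_0=H_*+H_1e^{\lambda t}+\dots$ in $e^{\lambda t}$. Here $H_1\ne0$. Otherwise the unstable eigenvector would give a growing variation with $\delta H=0$, contrary to \eqref{contract}. For each $k$, we can therefore solve for
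$$
e^{\1\nu t/2}U^-=a_0+a_1e^{\lambda t}+\dots+a_ke^{k\lambda t}+O\left(e^{(k+1)\lambda t}\right).
$$
The coefficients are rational in $\mu$, and the remainder solves a Volterra equation which converges for $\im\nu>-(k+1)\lambda$. Thus $U^-$ is meromorphic on $\C\setminus\{0\}$.

\emph{The factor $S_s(0)$.} It vanishes exactly when $\det(U^-,U^+)=0$. The set $\{\mu:\im\nu<\lambda_1\}$ is connected, because $\im\nu=\frac12(|\mu|+R^2/|\mu|)\sin\arg\mu$. It suffices to show that the determinant is not identically zero on this set.

Pairing the equation for $a_1$ with $a_0$ gives
$$
\det(a_0,a_1)=-\frac{H_1\mu^2+\bar H_1H_*^2}{2(\lambda-\1\nu)}=-\frac{\mu\,(H_1\mu^2+\bar H_1H_*^2)}{2\lambda\mu-\1(\mu^2-R^2)} .
$$
The last denominator has nonzero roots and is not even, so it does not divide the numerator. Hence $a_1$, and with it $U^-$, has a pole at a point $\mu_0$ where $\1\nu=\lambda$. Let $U^\circ\ne0$ be the leading Laurent coefficient of $U^-$ at $\mu_0$. It is a solution, and $U^\circ=O(e^{\lambda t/2})$ as $t\to-\infty$ because $a_0$ has no pole. The solutions decaying at $-\infty$ form a line. So $U^\circ$ is parallel to $U^-(\mu_0')$, where $\mu_0'=R^2/\mu_0$.

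At $\mu_0'$ we have $\im\nu=\lambda<\lambda_1$. If the determinant vanished identically, $U^+(\mu_0)$ would be parallel to $U^\circ$, and $U^+(\mu_0')$ to $U^-(\mu_0')$. Then $U^+(\mu_0)$ and $U^+(\mu_0')$ would be parallel. But their Wronskian is $\det(a_0(\mu_0),a_0(\mu_0'))\ne0$.

\emph{The factor $m_s'(0)$.} Let $\nu$ and $s=\sqrt{R^2+\nu^2}$ lie in the closed first quadrant. In its interior $|\mu|>R$, so $U^-_1/U^-_2$ starts in $\D$ and is the solution $Z$ of Lemma~\ref{lem.Z}. By continuity, $|U_1^-|\le|U_2^-|$ on the closed quadrant, and so $U_2^-\ne0$ there. The function $J=(\mu/U_2^-)^2$ solves the variational equation of \eqref{ric}. It satisfies $J=e^{\1\nu t}(1+O(e^{\lambda t}))$ for $t\le0$, locally uniformly on the closed quadrant. For $s>R$,
$$
m_s'(0)=(1-R^2/\mu^2)\,\mathcal J(\nu),\qquad\mathcal J(\nu)=\int_\R\psi J\,dt .
$$
By \eqref{contract}, $|J(t)|\le|J(0)|/(1-|Z(0)|^2)$ for $t\ge0$, where we write $Z=U_1^-/U_2^-$ also for real $\nu>0$. Hence $\mathcal J$ is holomorphic for $\re\nu>0$, $0<\im\nu<\lambda'$, and continuous up to the positive real axis. If it vanished on an interval of that axis, it would vanish identically.

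Take $\nu=\1\lambda'+(1-\1)\kappa$ with $\kappa\downarrow0$. By (L2),
$$
\kappa\int_{-\infty}^0\psi J\,dt\to\frac{\psi_0}{1+\1}.
$$
The identity $\re s\,\im s=\re\nu\,\im\nu$ gives $\im s\ge c\kappa$. By Lemma~\ref{lem.Z}, $\kappa J(t)$ is then bounded uniformly in $t\ge0$. It tends to $0$ for each fixed $t$, so $\kappa\int_0^\infty\psi J\,dt\to0$. Therefore $\mathcal J\not\equiv0$.
\end{proof}

\section{The ringing loop}\label{sec.loop}

Theorems~\ref{thm.generic} and \ref{thm.lorentz} will follow from the next statement, which is proved in this section and the next one.

\begin{thm}\label{thm.loop}
Suppose that a strict mixture $g$ has a regular loop at positive parameters $(K,\Omega,b)$. Let $(F,B)$ be a test pair and let $\eta>0$. Arbitrarily close to $g$ in $\G$ there is a strict mixture $\hat g$ with the following property. Equation \eqref{MF} realizes $(F,B)$ with accuracy $\eta$ for all densities in a neighborhood of $\hat g$ in $\G$ and all parameters in a neighborhood of $(K,\Omega,b)$.
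\end{thm}

\subsection{The first return map}

A \emph{list} is a finite family of triples $(\omega_l,\sigma_l,\beta_l)\in\R\times\C\times\R$ which is invariant under $(\omega,\sigma,\beta)\mapsto(-\omega,-\bar\sigma,\beta)$ and satisfies
$$
|\Omega+\omega_l|>R,\qquad\im\sigma_l>0,\qquad\sum_l\beta_l=0 .
$$
Given a list and a large $T$, put
\begin{equation}\label{gT}
g_T=g+\varepsilon\sum_l\beta_lP_{\omega_l+\sigma_l/T},\qquad\varepsilon=e^{-\lambda T}.
\end{equation}
The norms $\|\cdot\|_k$ and $|\cdot|_*$ of the added Lorentzians grow polynomially in $T$. Hence $g_T$ is a strict mixture for large $T$, and $g_T\to g$ in $\G$. Write
$$
s_l=\Omega+\omega_l,\qquad\nu_l=\nu(s_l),\qquad q_l=e^{\1\nu'(s_l)\sigma_l}\in\D .
$$
From now on $T\to\infty$ along a sequence on which $e^{\1\nu_lT}\to1$ for all $l$. Then $e^{\1\nu(s_l+\sigma_l/T)T}\to q_l$. The Ott-Antonsen system for $g_T$ is
\begin{equation}\label{big}
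\dot x=X(x)+\varepsilon Y(x)\sum_l\beta_lz_l,\qquad
\dot z_l=\1\Big(s_l+\frac{\sigma_l}T\Big)z_l+\tfrac12\left(H-\bar Hz_l^2\right),
\end{equation}
where $H=K(\sum_jc_jx_j+\varepsilon\sum_l\beta_lz_l)-\1b$.

Choose smooth coordinates $(a,v)\in\R\times\R^{2N-1}$ near $x_*$ which straighten the invariant manifolds. In them $X$ reads
$$
\dot a=(\lambda+\alpha(a,v))a,\qquad\dot v=(\mathsf A+\mathsf B(a,v))v,
$$
where $\alpha$ and $\mathsf B$ vanish at the origin. Choose the origin of time so that $x_0(t)$ lies in this chart for $t\le0$. Scale $a$ so that $a(x_0(t))\sim e^{\lambda t}$ as $t\to-\infty$. For large positive $t$, we have $x_0=(0,v_0(t))$ with $v_0=O(e^{-\lambda_1t})$, and $\Psi$ is a multiple of $da$. We normalize it by $\Psi\sim e^{-\lambda t}da$.

Let $\Sigma$ be a small piece of the hyperplane $a=a(x_0(0))$ around $x_0(0)$. On $\{x\in\Sigma\}$ we use coordinates $\chi=(\xi,w)$ defined by $v=\varepsilon\xi$ and $z_l=z(0;s_l,w_l)$. We regard $\xi$ as a vector tangent to $\Sigma$. Consider the variational equation
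\begin{equation}\label{var}
\dot\Xi=DX(x_0)\Xi+Y(x_0)\sum_l\beta_lz(t;s_l,w_l).
\end{equation}
It has exactly one solution which is bounded for $t\le0$ and tangent to $\Sigma$ at $t=0$. Let $Q(w)$ be its value at $t=0$. Define
$$
G(\chi)=\langle\Psi(0),\xi\rangle+\sum_l\beta_l\re\int_0^\infty\psi(t)z(t;s_l,w_l)\,dt,\qquad\tau(\chi)=-\lambda^{-1}\ln G(\chi).
$$
Along \eqref{var} we have $\frac d{dt}\langle\Psi,\Xi\rangle=\sum_l\beta_l\re(\psi z(t;s_l,w_l))$. Therefore
\begin{equation}\label{GQ}
G(Q(w),w)=\sum_l\beta_l\re m_{s_l}(w_l).
\end{equation}
Finally, set
\begin{equation}\label{Pmap}
\mathcal M(\tau,\chi)=(Q(w'),w'),\quad w_l'=q_le^{\1\nu_l\tau}S_{s_l}(w_l),\qquad\PP(\chi)=\mathcal M(\tau(\chi),\chi).
\end{equation}

\begin{prop}\label{prop.return}
On compact subsets of $\{G>0,\ |w_l|<1\}$, the first return map of \eqref{big} converges to $\PP$ in $C^1$. The return time is $T+\tau(\chi)+o(1)$.
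\end{prop}

\begin{proof}
It suffices to prove a uniform $C^2$ bound and to identify the pointwise limit.

On a fixed interval $[0,t_1]$, the system for $((x-x_0)/\varepsilon,z)$ depends smoothly on $\varepsilon$ and $1/T$. Its solution tends, with all derivatives, to $z(t;s_l,w_l)$ and to the solution of \eqref{var} with $\Xi(0)=\xi$.

On $[t_1,T-t_1]$ substitute
$$
a=\varepsilon e^{\lambda t}A,\qquad v=v_0(t)+\varepsilon V,\qquad C_{s_l+\sigma_l/T}(z_l)=e^{\1\nu(s_l+\sigma_l/T)t}\hat w_l .
$$
The last exponential and its inverse are bounded on this interval. The system becomes
\begin{equation}\label{passage}
\dot A=\mathcal R_1,\qquad\dot{\hat w}=\mathcal R_2,\qquad\dot V=\mathsf AV+Y_v(x_*)\sum_l\beta_lz_l+\mathcal R_3 .
\end{equation}
Here $Y_a,Y_v$ are the components of $Y$, and
\begin{align*}
\mathcal R_1&=\alpha A+e^{-\lambda t}Y_a(x)\sum_l\beta_lz_l,\\
\mathcal R_3&=\mathsf BV+\varepsilon^{-1}\left(\mathsf B(a,v)-\mathsf B(0,v_0)\right)v_0+\left(Y_v(x)-Y_v(x_*)\right)\sum_l\beta_lz_l .
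\end{align*}
The term $\mathcal R_2$ is real linear in $H-H_*$, with coefficients which are quadratic polynomials in $\hat w$, bounded uniformly in $t$ and $T$. The middle term of $\mathcal R_3$ is $O(e^{(\lambda-\lambda_1)t})$, and $\varepsilon e^{\lambda t}=e^{-\lambda(T-t)}$. Consequently, for bounded $(A,V)$ and $|z_l|\le1$,
\begin{equation}\label{Rbound}
\|\mathcal R_i(t,\cdot)\|_{C^2}\le C\left(e^{-ct}+e^{-c(T-t)}\right),\qquad i=1,2,3,
\end{equation}
with constants independent of $T$ and $t_1$.

For $T=\infty$ the equations for $(A,V)$ are linear, and their solutions are bounded as $t\to\infty$. So the data at time $t_1$ obey a bound independent of $t_1$, once $T$ is large. If $t_1$ is large, the right-hand side of \eqref{Rbound} has a small integral. Then $(A,V)$ stays bounded and $x$ stays in the chart up to time $T-t_1$. Without the $\mathcal R_i$, \eqref{passage} is triangular with $\mathsf A$ stable, and its linearization has a bounded propagator. Gronwall's inequality and \eqref{Rbound} now bound the first and second derivatives of the solution uniformly in $T$.

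By \eqref{Rbound}, $A$ and $\hat w$ change by $O(e^{-ct_1})$ during this passage. By the normalization of $\Psi$ and the definition of $S$, they tend to $G(\chi)>0$ and $S_{s_l}(w_l)$ when first $T\to\infty$ and then $t_1\to\infty$. After time $T-t_1$, the system for $(a,v/\varepsilon,z)$ is again smooth in $\varepsilon$ and $1/T$, and the solution reaches $\Sigma$ transversally in bounded time. This completes the $C^2$ bound.

To identify the limit, put $t=T+t'$ and pass to a convergent subsequence. As $t'\to-\infty$, the limit solution satisfies
$$
a\sim Ge^{\lambda t'},\qquad e^{-\1\nu_lt'}C_{s_l}(z_l)\to q_lS_{s_l}(w_l).
$$
Hence $x=x_0(t'-\tau)$ and $z_l=z(t'-\tau;s_l,w_l')$. Since $v_0(T+t')/\varepsilon\to0$, the limit of $v/\varepsilon$ is that of $V$. It is bounded as $t'\to-\infty$ and solves the $v$-component of \eqref{var}, with $w'$ in place of $w$ and time shifted by $\tau$. Along the unstable manifold this component does not involve the $a$-component. So its value at $t'=\tau$ is $Q(w')$.
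\end{proof}

\subsection{Prescribing the intervals between pulses}

Polynomials are $C^1$-dense on a ball containing $B$, and the error of approximation can be included in $E$. We may therefore assume that $F$ is a polynomial map. Powers of linear forms span all polynomials, so
$$
F(y)=\sum_{i=1}^{n_0}(\ell_i\cdot y)^{k_i}\,\mathbf v_i,\qquad\ell_i,\mathbf v_i\in\R^d .
$$

We encode the iteration of $F$ in a scalar sequence. Let $p=2n_0+d$ and $y_m=(u_{mp-d+1},\dots,u_{mp})$. The $p$ entries which follow $y_m$ are $\ell_1\cdot y_m$, its $k_1$th power, $\ell_2\cdot y_m$, its $k_2$th power, and so on, and then the $d$ coordinates of $y_{m+1}=F(y_m)$. Each entry is computed by a rule
\begin{equation}\label{rule}
u_n=\Gamma_n(u):=f_n(u_{n-1})+\sum_{k=2}^{p-1}a_{nk}u_{n-k},
\end{equation}
where the polynomials $f_n$ and the numbers $a_{nk}$ are $p$-periodic in $n$. Choose $M_0$ so that all entries generated from $y_m\in B$ are at most $M_0-1$ in absolute value.

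Let $L_n=2^{-n}$ for $1\le n\le p$, and extend $L_n$ periodically. We will store $u_n$ in the $n$th return time through $\tau=L_n+\rho u_n$. The offset $L_n$ tells the population which rule to apply.

For a history $\boldsymbol\tau=(\tau_1,\tau_2,\dots)\in[0,1]^\N$, with the most recent entry first, define
$$
W_{s,q}(\boldsymbol\tau)=qe^{\1\nu\tau_1}S_s\left(qe^{\1\nu\tau_2}S_s(\cdots)\right).
$$
The map $w\mapsto qS_s(w)$ contracts the hyperbolic metric by the factor $|q|$. So the infinite composition converges, and $W_{s,q}$ is a memory term on $[0,1]$. For a list, put $W=(W_{s_l,q_l})_l$ and
$$
\Theta(\boldsymbol\tau)=\sum_l\beta_l\re m_{s_l}\left(W_{s_l,q_l}(\boldsymbol\tau)\right).
$$
By \eqref{GQ}, $\Theta=G(Q(W),W)$.

\begin{prop}\label{prop.program}
For every $\eta_1>0$ there are a list and a number $\rho>0$ with the following properties. The $p$ intervals $L_n+\rho[-M_0,M_0]$ are disjoint subsets of $[0,1]$. On the histories $\boldsymbol\tau=(L_{n-k}+\rho u_{n-k})_{k\ge1}$ with $|u_{n-k}|\le M_0$, we have $\Theta>0$ and
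\begin{equation}\label{program}
-\lambda^{-1}\ln\Theta(\boldsymbol\tau)=L_n+\rho\left(\Gamma_n(u)+E_n(u_{n-1},u_{n-2},\dots)\right),\qquad\|E_n\|\le\eta_1 .
\end{equation}
\end{prop}

\begin{proof}
The functions $\Theta$ given by all lists form a real vector space. Let $\mathcal V$ be its closure in the norm $\|\cdot\|$.

\emph{Step 1.} The function $m_s(W_{s,q})$ is holomorphic in $q$, and its norm is bounded for $|q|\le1/2$. By Cauchy's estimates, the series
$$
m_s(W_{s,q})=m_s(0)+\sum_{k\ge1}q^k\phi_{s,k}
$$
converges in norm for $|q|<1/2$. The variable $\tau_k$ first appears at order $q^k$, and
\begin{equation}\label{phik}
\phi_{s,k}=m_s'(0)S_s'(0)^{k-1}S_s(0)\,e^{\1\nu(\tau_1+\dots+\tau_k)}+\left(\text{a smooth function of }\tau_1,\dots,\tau_{k-1}\right).
\end{equation}
The second term is absent for $k=1$.

As $\omega\downarrow\Omega+R$, we have $\nu'(\Omega-\omega)\to\infty$, while $\nu'(\Omega+\omega)$ stays bounded because $\Omega>0$. By Lemma~\ref{lem.scatter}, there is an interval of $\omega>\Omega+R$ on which $\nu'(\Omega-\omega)>p\,\nu'(\Omega+\omega)$ and the coefficient in \eqref{phik} is nonzero for $s=\Omega+\omega$.

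Fix such an $\omega$, a number $c\in\C$, and $1\le k<p$. Choose $2p$ triples with this $\omega$ such that
$$
q_l=re^{\1\pi l/p},\qquad\beta_l=p^{-1}r^{-k}\re\left(\bar c\,e^{\1\pi kl/p}\right),\qquad l=1,\dots,2p,
$$
and add their mirror images. The weights sum to zero, so this is a list and the constant terms $m(0)$ cancel. As $r\to0$, the first $2p$ triples contribute $\re(c\,\phi_{s,k})+O(r)$. Their mirror images have $|q|\le r^p$ and contribute $O(r^{p-k})$. Hence $\re(c\,\phi_{s,k})\in\mathcal V$.

\emph{Step 2.} For $\nu$ in an interval, the functions $\re(ce^{\1\nu\tau})$ span a dense subspace of $C^1$ on any compact interval. To see this, differentiate in $\nu$ and use the Weierstrass theorem. Taking $k=1$, we find that $\mathcal V$ contains every $C^1$ function of $\tau_1$.

Let $\bar{\boldsymbol\tau}^n=(L_{n-1},L_{n-2},\dots)$. For fixed $k<p$, the $p$ sums $L_{n-1}+\dots+L_{n-k}$, $1\le n\le p$, are distinct. A dense subspace maps onto every finite-dimensional quotient. So, by \eqref{phik}, $\mathcal V$ contains a smooth function of $\tau_1,\dots,\tau_k$ whose derivative in $\tau_k$ takes any prescribed values at the $p$ points $\bar{\boldsymbol\tau}^n$. Using this for $k=p-1,p-2,\dots,2$ in turn, we obtain a smooth $\Theta_1\in\mathcal V$, depending only on $\tau_1,\dots,\tau_{p-1}$, with
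$$
\p_k\Theta_1(\bar{\boldsymbol\tau}^n)=-\lambda e^{-\lambda L_n}a_{nk},\qquad2\le k<p .
$$

\emph{Step 3.} For small $\rho$ the intervals in the statement are disjoint. Choose a $C^1$ function $\Theta_2(\tau_1)$ such that, for $|u|\le M_0$ and all $n$,
$$
\Theta_2(L_{n-1}+\rho u)=e^{-\lambda L_n}\left(1-\lambda\rho f_n(u)\right)-\Theta_1(\bar{\boldsymbol\tau}^n)-\rho u\,\p_1\Theta_1(\bar{\boldsymbol\tau}^n).
$$
Taylor's formula for $\Theta_1$ gives, on the histories in the statement,
$$
\Theta_1+\Theta_2=e^{-\lambda L_n}\left(1-\lambda\rho\,\Gamma_n(u)\right)+O(\rho^2),
$$
with the remainder measured as a memory term in $u$. Choose a list with $\|\Theta-\Theta_1-\Theta_2\|\le\rho^2$. Then \eqref{program} holds with $\|E_n\|=O(\rho)$.
\end{proof}

\section{Collective dynamics}\label{sec.coll}

Call a sequence $(u_n)_{n<n_1}$, $n_1\le\infty$, \emph{admissible} if all its complete vectors $y_m$ lie in $B$ and
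$$
|u_n|\le M_0,\qquad|u_n-\Gamma_n(u)|\le2\eta_1\qquad\text{for }n<n_1 .
$$
Since $F(B)\subset\operatorname{int}B$, the following holds for small $\eta_1$:
\begin{description}
\item[(A)] appending any $u_{n_1}$ with $|u_{n_1}-\Gamma_{n_1}(u)|\le2\eta_1$ to an admissible sequence gives an admissible sequence.
\end{description}
Take the list and the number $\rho$ from Proposition~\ref{prop.program}. The points $(Q(W),W)$ obtained from the histories in that proposition form a compact set. Let $\U$ be a compact neighborhood of this set in $\{G>0,\ |w_l|<1\}$.

The constants are chosen in the following order: $\eta_1$; the list, $\rho$, and $\U$; a small $\eta_2>0$; a large $T$; and finally neighborhoods of $\hat g=g_T$ and of the parameters.

\subsection{From mixtures to nearby densities}

Let $\tilde g=g_T+\varphi\in\G$, and let $h$ solve \eqref{entire} with density $\tilde g$. Evaluate $Z_\zeta[H]$ at the poles of $g_T$. The resulting functions $(x,z)$ solve \eqref{big} with the input $I=\Phi_\varphi[H]$ added as in \eqref{OA}. We call $h$ a \emph{train} if the successive crossings of $\Sigma$ occur at times $t_n$, $n\in\Z$, with $t_n\to\pm\infty$ as $n\to\pm\infty$, and at points $\chi_n\in\U$.

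\begin{lem}\label{lem.memory}
Let $\eta_2>0$. For large $T$ there are $I_0>0$ and neighborhoods of $g_T$ and of $(K,\Omega,b)$ in which $\|\varphi\|_0\le I_0/2$ and the following statements hold.

(a) For any input with $|I|\le I_0$, the solution starting at $\chi\in\U$ returns to $\Sigma$ within distance $\eta_2$ of $\PP(\chi)$, after a time in $[T/2,2T]$.

(b) There is a memory term $E$ on $\U$ with $\|E\|\le\eta_2$ such that the crossing sequences of trains are exactly the solutions in $\U^\Z$ of
\begin{equation}\label{chi}
\chi_{n+1}=\PP(\chi_n)+E(\chi_n,\chi_{n-1},\dots).
\end{equation}
The sequence and the time $t_0$ determine the train.
\end{lem}

\begin{proof}
By Proposition~\ref{prop.return}, we can fix $T$ so that the return map of \eqref{big} is as close to $\PP$ as we like, in $C^1$ on a neighborhood of $\U$. This persists under small changes of the parameters. Statement (a) follows by continuity. Constants below may depend on $T$.

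For $\chi$ near $\U$ and small $I\in C[0,2T]$, the return point $\PP(\chi,I)$, the return time $T(\chi,I)$, and the field $H(\chi,I)\in C[0,2T]$ are $C^1$ functions of $(\chi,I)$. Let $\mathcal I$ be the compact set of $1$-Lipschitz functions on $[0,2T]$ bounded by $I_0$.

Given $\chi_m\in\U$ and $I_m\in\mathcal I$ for $m\le n$, define a field $H^n$ on $(-\infty,2T]$ as follows. On $[0,2T]$ it equals $H(\chi_n,I_n)$. For negative times, it is the concatenation of the functions $H(\chi_m,I_m)$, $m<n$, each restricted to $[0,T(\chi_m,I_m))$. We solve
\begin{equation}\label{fixI}
I_n=\Phi_\varphi[H^n]\big|_{[0,2T]}\qquad\text{for all }n .
\end{equation}

The variation of $H^n$ on unit intervals is uniformly bounded. By \eqref{Philip}, applied to $H^n$ and its translates, the right-hand side of \eqref{fixI} is $C\|\varphi\|_4$-Lipschitz in time. So it belongs to $\mathcal I$ for small $\|\varphi\|_4$.

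Suppose that all $\chi_m$ and $I_m$ change by at most $\Delta$. Then the pieces near time $-j$ move by at most $C(1+j)\Delta$. Hence $H^n$ changes by at most $C(1+j)\Delta$ in $L^1[-j-1,-j]$. Since $\sum_j(1+j)^{-2}<\infty$, \eqref{Philip} shows that the right-hand side of \eqref{fixI} changes by at most $C\|\varphi\|_4\Delta$.

By the contraction principle, \eqref{fixI} has a unique solution $I_n=I(\chi_n,\chi_{n-1},\dots)$. Its size and its Lipschitz constant are $O(\|\varphi\|_4)$. It is continuous in the product topology, being a uniform limit of continuous iterates. Set $E=\PP(\chi_n,I_n)-\PP(\chi_n)$. Then $\|E\|\le\eta_2$ for small $\|\varphi\|_4$.

Given a solution of \eqref{chi}, concatenate the corresponding pieces of trajectories. Each component of $(x,z)$ is a solution of \eqref{ric} in $\overline\D$ on the whole line, so it equals the corresponding $Z_\zeta[H]$. By \eqref{fixI} and causality, $I=\Phi_\varphi[H]$. Thus $h=\Phi_{g_T}[H]+\Phi_\varphi[H]$ is a train.

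Conversely, consider a train. Its field is $KI$ plus a function with a bounded Lipschitz constant. By \eqref{Philip}, the quantity $\Delta_I=\sup|I(\cdot+\Delta)-I|$ satisfies $\Delta_I\le C\|\varphi\|_4(\Delta+\Delta_I)$. So $I$ is $1$-Lipschitz. Its pieces $I(t_n+\cdot)$ solve \eqref{fixI}, and uniqueness gives \eqref{chi} and the last claim.
\end{proof}

\subsection{The attractor}

\begin{proof}[Proof of Theorem~\ref{thm.loop}]
Let $\A$ be the set of trains whose crossings can be numbered so that $\tau(\chi_n)=L_n+\rho u_n$ with $u$ admissible. The intervals in Proposition~\ref{prop.program} are disjoint, so the numbering is unique modulo $p$. The trains with $t_0=0$ form a global cross section $\A_0$, and the return map advances the numbering by $p$.

\emph{Step 1: elimination of $\chi$.} Measure distances in $w$ by the largest of the hyperbolic distances in the $w_l$, and add a small multiple of the Euclidean distance in $\xi$. In this metric the maps $\mathcal M(\tau,\cdot)$ in \eqref{Pmap} are uniform contractions. Hence, for small $\eta_2$ and any $u\in[-M_0,M_0]^\Z$, the system
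$$
\chi_{n+1}=\mathcal M(L_n+\rho u_n,\chi_n)+E(\chi_n,\chi_{n-1},\dots)
$$
has a unique solution in $\U^\Z$, and $\chi_n$ depends only on $u_{n-1},u_{n-2},\dots$. For $E=0$ this solution is $(Q(W),W)$. Since $\mathcal M$ is smooth, the difference between the two solutions is a memory term of norm $O(\eta_2)$.

The solution satisfies $\tau(\chi_n)=L_n+\rho u_n$ for all $n$, and hence \eqref{chi}, exactly when
\begin{equation}\label{urec}
u_n=\Gamma_n(u)+E_n'(u_{n-1},u_{n-2},\dots)\qquad\text{for all }n .
\end{equation}
Here $E_n'$ is $p$-periodic in $n$, and \eqref{program} gives $\|E_n'\|\le2\eta_1$ for small $\eta_2$. By Lemma~\ref{lem.memory}(b), $\A_0$ is in bijection with the admissible solutions of \eqref{urec}.

\emph{Step 2: elimination of the intermediate entries.} Fix $y_m,y_{m-1},\dots\in B$, and consider the equations \eqref{urec} for the remaining entries $u_n$ with $n\le mp$. Without the terms $E_n'$, these equations are triangular within each block of length $p$. With them, they define a contraction in a suitably weighted supremum norm. They therefore have a unique solution bounded by $M_0$. It differs from the one given by \eqref{rule} by a memory term of norm $O(\eta_1)$.

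Applying \eqref{urec} $p$ more times gives
$$
y_{m+1}=F(y_m)+E''(y_m,y_{m-1},\dots),\qquad\|E''\|\le C\eta_1,
$$
where $C$ depends only on $B$ and the rules \eqref{rule}. We choose $\eta_1\le\eta/C$. Then $\A_0$ is in bijection with $\mathcal S(F,E'')$, and the return map corresponds to the shift. This set is nonempty by (A) and compactness.

By Lemma~\ref{lem.Phi}, $\A$ is equicontinuous. Equation \eqref{entire}, the functions $Z_\zeta$, the transversal crossings, and admissibility all pass to locally uniform limits. So $\A$ and $\A_0$ are compact, and the bijection is continuous. It is therefore a topological conjugacy.

\emph{Step 3: attraction.} Fix $h^*\in\A$. Start at a time $-t_*<0$ from the density $\tilde g(\omega)/2\pi$, and transport it by the field $Kh^*-\1b$ to a density $f^*$ at time $0$. Let $f$ be an initial density with marginal $\tilde g$, and let $h$ be its order parameter. Extend $h$ by $h^*$ to $t<0$, and write
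$$
h=\Phi_{\tilde g}[Kh-\1b]+r .
$$
Then $r=0$ for $t<0$. By \eqref{forget} applied to $\tilde g/2\pi$, we have $\sup|r|\le\|f-f^*\|_{L^1}+o(1)$ as $t_*\to\infty$. By \eqref{forget} applied to $f$, we have $r(t)\to0$ as $t\to\infty$.

Assume that $\sup|r|\le I_0/2$. The functions $Z_\zeta[H]$ solve \eqref{big} with the input $\Phi_\varphi[H]+r$, to which Lemma~\ref{lem.memory}(a) applies. Suppose that the crossings before the $n$th lie in $\U$ and give an admissible sequence. This is true for the crossings at negative times. By the contraction in Step 1, $\chi_n$ is within $O(\eta_2)$ of the point $(Q(W),W)$ determined by this history. For small $\eta_2$ it follows that $\chi_n\in\U$ and, by \eqref{program}, that $|u_n-\Gamma_n(u)|\le2\eta_1$. By (A) and induction, all crossings lie in $\U$ and $u$ is admissible.

Now take any sequence of translates of such functions $h$ along which the translates of $r$ tend to zero locally uniformly. By the compactness argument of Step 2, a subsequence converges to an element of $\A$. We apply this in three ways.
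\begin{itemize}
\item For a fixed $h$ and shifts tending to infinity, it gives $\dist(h(t+\cdot),\A)\to0$.
\item For $\sup|r|\to0$ and arbitrary shifts, it gives $\sup_{t\ge0}\dist(h(t+\cdot),\A)\to0$.
\item For $\sup|r|\to0$ and no shift, the limit solves \eqref{entire} and equals $h^*$ for $t<0$. By \eqref{Philip} and Gronwall's inequality, it equals $h^*$ everywhere.
\end{itemize}
Thus, for large $t_*$, a small $L^1$ ball around $f^*$ has the properties required in Definition~\ref{df.attr}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm.generic} and \ref{thm.lorentz}]
Theorem~\ref{thm.lorentz} follows from Theorem~\ref{thm.loop} and Proposition~\ref{prop.loop}(b). By Lemma~\ref{lem.dense} and Proposition~\ref{prop.loop}(a), Theorem~\ref{thm.loop} applies to a dense set of $g\in\G$. The union of the neighborhoods that it provides is open and dense. Intersect these unions over the countably many triples $(F,B,\eta)$ in which $F$ is a polynomial map with rational coefficients and $1/\eta\in\N$. The intersection is residual. It serves for every test pair, because a $C^1$-small change of $F$ can be included in $E$.
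\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.hyp}]
Choose a finite union $B$ of rational cubes with $F(B_0)\subset\operatorname{int}B$ and $B\subset B_0$, and extend $F$ from a neighborhood of $B$ to $\R^d$. Then $\mathcal S(F,0)$ is the set of orbits in $\Lambda$. It suffices to show that the shifts on $\mathcal S(F,E)$ and $\mathcal S(F,0)$ are conjugate when $\|E\|$ is small.

We follow the standard proof of structural stability (cf.~\cite{Pal00}). Along the orbits $y$ in $\Lambda$, the operators $(v_m)\mapsto(v_{m+1}-DF(y_m)v_m)$ on $\ell^\infty$ have uniformly bounded inverses. By the contraction principle, there is $r_0>0$ such that, for small $\|E\|$, exactly one element of $\mathcal S(F,E)$ lies within $r_0$ of $y$. Its distance from $y$ is $O(\|E\|)$.

This correspondence commutes with the shift. It is continuous by uniqueness and compactness, and injective by expansiveness. Every element of $\mathcal S(F,E)$ is a bi-infinite $\|E\|$-pseudo-orbit in $B$. It therefore stays close to $\Lambda$ and is shadowed within $r_0$ by an orbit in $\Lambda$. So the correspondence is onto.
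\end{proof}

\section{Discussion}\label{sec.disc}

The mechanism behind these results is a mismatch of two rates. A passage of duration $T$ near a saddle amplifies a perturbation by the factor $e^{\lambda T}$. A feature of the frequency distribution which retains information for a time $T$ has width of order $1/T$, and it costs only a power of $T$ in each smooth norm. The perturbation \eqref{gT} is therefore far too small to destroy unimodality, yet large enough to control the timing of all pulses.

The global bifurcation analyzed in \cite{MMP22} separates oscillations of the order parameter from rotations. As explained there, it is a regular event in Cartesian coordinates. The loop of Proposition~\ref{prop.loop}(b) is a different object. It is homoclinic to a true saddle, although it emerges from the same degenerate equilibrium at $h=1$. Theorem~\ref{thm.lorentz} shows that at this loop the planar description is not robust under smooth unimodal changes of the distribution.

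The results do not conflict with the simulations reported in \cite{ChiStr08,MMP22}. We have no lower bound on the size of the parameter windows or of the basins of attraction, and the construction suggests that both are extremely small. Genericity is meant in the sense of Baire category in a smooth topology. The poles in \eqref{gT} approach the real axis, so the argument does not apply within a class of densities analytic in a fixed strip. It remains open whether the Gaussian density itself admits collective chaos, and whether the attractors found here persist for all time in large finite networks.

\begin{thebibliography}{99}
\bibitem{BPM18} C.~Bick, M.~J. Panaggio, and E.~A. Martens, \emph{Chaos in Kuramoto oscillator networks}, Chaos \textbf{28} (2018), 071102.
\bibitem{BonDia02} C.~Bonatti and L.~J. D\'iaz, \emph{On maximal transitive sets of generic diffeomorphisms}, Publ. Math. IH\'ES \textbf{96} (2002), 171--197.
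\bibitem{BoyChu85} S.~Boyd and L.~O. Chua, \emph{Fading memory and the problem of approximating nonlinear operators with Volterra series}, IEEE Trans. Circuits Syst. \textbf{32} (1985), 1150--1161.
\bibitem{ChiStr08} L.~M. Childs and S.~H. Strogatz, \emph{Stability diagram for the forced Kuramoto model}, Chaos \textbf{18} (2008), 043128.
\bibitem{DieFer18} H.~Dietert and B.~Fernandez, \emph{The mathematics of asymptotic stability in the Kuramoto model}, Proc. R. Soc. A \textbf{474} (2018), 20180467.
\bibitem{EMS90} C.~Elphick, E.~Meron, and E.~A. Spiegel, \emph{Patterns of propagating pulses}, SIAM J. Appl. Math. \textbf{50} (1990), 490--503.
\bibitem{FT} L.~D. Faddeev and L.~A. Takhtajan, \emph{Hamiltonian methods in the theory of solitons}, Springer, 1987.
\bibitem{GTSK26} R.~Gast, S.~Takasu, H.~Schmidt, and A.~Kennedy, \emph{A multi-ensemble mean-field reduction method for networks of globally coupled phase oscillators with arbitrary parameter distributions}, arXiv:2607.09516.
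\bibitem{GH} J.~Guckenheimer and P.~Holmes, \emph{Nonlinear oscillations, dynamical systems, and bifurcations of vector fields}, Springer, 1983.
\bibitem{KliFra19} V.~Klinshov and I.~Franovi\'c, \emph{Two scenarios for the onset and suppression of collective oscillations in heterogeneous populations of active rotators}, arXiv:1906.09578.
\bibitem{Kuz} Yu.~A. Kuznetsov, \emph{Elements of applied bifurcation theory}, third ed., Springer, 2004.
\bibitem{LCT10} L.~F. Lafuerza, P.~Colet, and R.~Toral, \emph{Nonuniversal results induced by diversity distribution in coupled excitable systems}, Phys. Rev. Lett. \textbf{105} (2010), 084101.
\bibitem{Lan05} C.~Lancellotti, \emph{On the Vlasov limit for systems of nonlinearly coupled oscillators without noise}, Transport Theory Statist. Phys. \textbf{34} (2005), 523--535.
\bibitem{MJS07} W.~Maass, P.~Joshi, and E.~D. Sontag, \emph{Computational aspects of feedback in neural circuits}, PLoS Comput. Biol. \textbf{3} (2007), e165.
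\bibitem{MMS09} S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz, \emph{Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action}, Chaos \textbf{19} (2009), 043104.
\bibitem{MMP22} G.~S. Medvedev, M.~S. Mizuhara, and A.~Phillips, \emph{A global bifurcation organizing rhythmic activity in a coupled network}, arXiv:2203.01456.
\bibitem{OttAnt08} E.~Ott and T.~M. Antonsen, \emph{Low dimensional behavior of large systems of globally coupled oscillators}, Chaos \textbf{18} (2008), 037113.
\bibitem{OttAnt09} E.~Ott and T.~M. Antonsen, \emph{Long time evolution of phase oscillator systems}, Chaos \textbf{19} (2009), 023117.
\bibitem{Pal00} K.~Palmer, \emph{Shadowing in dynamical systems: theory and applications}, Kluwer, 2000.
\bibitem{PieMon24} B.~Pietras and E.~Montbri\'o, \emph{Heterogeneous populations of quadratic integrate-and-fire neurons: on the generality of Lorentzian distributions}, arXiv:2409.18278.
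\bibitem{Sak88} H.~Sakaguchi, \emph{Cooperative phenomena in coupled oscillator systems under external fields}, Progr. Theoret. Phys. \textbf{79} (1988), 39--46.
\bibitem{Shi65} L.~P. Shilnikov, \emph{A case of the existence of a denumerable set of periodic motions}, Soviet Math. Dokl. \textbf{6} (1965), 163--166.
\bibitem{ShiKur86} S.~Shinomoto and Y.~Kuramoto, \emph{Phase transitions in active rotator systems}, Progr. Theoret. Phys. \textbf{75} (1986), 1105--1110.
\bibitem{SmiGot19} L.~D. Smith and G.~A. Gottwald, \emph{Chaos in networks of coupled oscillators with multimodal natural frequency distributions}, arXiv:1905.02859.
\bibitem{SoBar11} P.~So and E.~Barreto, \emph{Generating macroscopic chaos in a network of globally coupled phase oscillators}, Chaos \textbf{21} (2011), 033127.
\bibitem{Tur15} D.~Turaev, \emph{Maps close to identity and universal maps in the Newhouse domain}, Comm. Math. Phys. \textbf{335} (2015), 1235--1277.
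\end{thebibliography}

\end{document}
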